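# Global stabilization of singular equilibria of switched affine systems: a sharp growth threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the global stabilization of a continuous-time switched affine system at an equilibrium whose averaged dynamic matrix is singular and has all its nonzero eigenvalues in the open left half-plane. The zero eigenvalue may be defective, and the subsystems need not share any invariant subspace. The decisive quantity is the largest exponential growth rate χ(ε) that can be excited by moving the switching weights by ε. If χ(ε) = o(ε), a convex hull test at the equilibrium guarantees a state-dependent switching function with global asymptotic and local exponential stability. When the equilibrium weights are unique, this test is also necessary for local exponential stabilization with a quadratic Lyapunov function. If χ(ε) = O(ε), a property that can be decided by linear algebra, it suffices that the test hold on the whole generalized nullspace. The exponent is sharp: for each ζ < 1, some system with χ(ε) = O(ε^ζ) passes both tests and cannot be globally stabilized by any switching. The results are applied to the position control with integral action of a dc motor fed by a flying capacitor converter.

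## 1. Introduction

A switched affine system can be held at a point where none of its subsystems is at rest, provided that some convex combination of them vanishes there. This is how a power converter regulates its output. When the corresponding combination of the dynamic matrices is Hurwitz, a quadratic Lyapunov function yields a globally stabilizing switching function [2,3].

Less is known without the Hurwitz property. A local design is given in [4], nonlinear sufficient conditions in [5], and a design with integral action in [6]. Egidio, Deaecto and Jungers [1] identified the underlying class of *singular equilibrium points*. They proved global stabilizability when the origin is interior to a polytope built from the affine terms. Their result has two restrictions: zero must not be a defective eigenvalue, which rules out a double integrator, and the nullspace must be shared by the subsystems that generate the polytope. For a nullspace that is not shared, they proposed testing the polytope at every point of the nullspace, and left this case open [1, Remark 2].

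Each restriction alone has a classical counterpart. Damping control handles state-dependent input directions when the drift is Lyapunov stable [7]. Jordan blocks are handled by the theory of linear systems with bounded inputs [8,9]. The nonlinear extensions of that theory [10,11] rely on a feedforward form or on triangular bounds on the couplings.

A new difficulty appears when both restrictions are dropped. A Jordan block makes the state grow polynomially during the transient. The switching then multiplies this large state and can feed it back, through the stable modes, into the very integrator that is being corrected.

In this paper we find the order of growth up to which this loop can always be overcome. We assume that the nonzero eigenvalues of the averaged matrix have negative real parts, and we measure the loop by the growth rate $\chi(\epsilon)$ defined in (4). There are three regimes.

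1. If $\chi(\epsilon)=o(\epsilon)$, the one-point test of [1] suffices for global stabilization. It is exact, in the sense of Corollary 1, when the equilibrium weights are unique.
2. If $\chi(\epsilon)=O(\epsilon)$, the one-point test may fail to suffice. The test proposed in [1, Remark 2], imposed on the generalized nullspace, does suffice (Theorem 1).
3. If only $\chi(\epsilon)=O(\epsilon^\zeta)$ with $\zeta<1$ is assumed, neither test suffices (Theorem 2).

No cascade structure is assumed, and the positive results cover families of matrices with no nontrivial common invariant subspace.

The proof first turns the growth condition into a chain of subspaces along which the switching can move the state backwards by at most one step. Hölder bounds on such growth rates are given in [14], and the passage from traces to subspaces is close to the ultrametric arguments in [15]. We then design a feedback that treats the levels of the chain one at a time. It borrows the nesting of [9], the state-dependent saturation levels of [12], the low-gain ellipsoids of [13] and the damping formula of [7].

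**Notation:** A prime denotes transposition, $|\cdot|$ the Euclidean norm, and $\mathrm{sr}$ the spectral radius. We write $\mathbb K=\{1,\dots,N\}$, $\Lambda$ for the unit simplex of $\mathbb R^N$, $X_\lambda=\sum_i\lambda_iX_i$, and $\mathrm{sat}(s)=\min\{1,\max\{0,s\}\}$. A transition matrix of duration $t$ of a family $\{X_i\}$ is a product $\Phi=e^{t_kX_{i_k}}\cdots e^{t_1X_{i_1}}$ with positive $t_l$ summing to $t$. The maximal Lyapunov exponent is $\chi\{X_i\}=\lim_{t\to\infty}t^{-1}\log\sup|\Phi|$. Time derivatives are right derivatives. The positive constants $C$ and $c$ may change from line to line.

## 2. Problem formulation

Consider the system
$$\dot x=A_\sigma x+b_\sigma,\qquad x\in\mathbb R^n,\quad \sigma\in\mathbb K,\tag{1}$$
whose only input is $\sigma$. Fix $x_e$ and $\lambda\in\Lambda$ such that $A_\lambda x_e+b_\lambda=0$. With $\xi=x-x_e$ and $\ell_i=A_ix_e+b_i$, we have $\ell_\lambda=0$ and
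$$\dot\xi=A_\sigma\xi+\ell_\sigma .\tag{2}$$
Put $A=A_\lambda$ and $B_i=A_i-A$.

**Assumption 1.** The matrix $A$ is singular and its nonzero eigenvalues have negative real parts.

Let $\mathcal Z=\ker A^n$ be the generalized nullspace and $\mathcal Y=\operatorname{im}A^n$ the stable subspace. Let $\Pi$ be the projection onto $\mathcal Z$ along $\mathcal Y$, and let $\bar\Pi=I-\Pi$. Then $A=J+H$, where $J=A\Pi$ is nilpotent and $H=A\bar\Pi$ is Hurwitz on $\mathcal Y$.

Let the rows of $M\in\mathbb R^{m\times n}$ be a basis of the left nullspace of $A$, and define
$$\mathbb P(z)=\operatorname{co}\{M(A_iz+\ell_i):i\in\mathbb K\}\subset\mathbb R^m .\tag{3}$$
The test of [1] is $0\in\operatorname{Int}\mathbb P(0)$. Finally, let
$$\chi(\epsilon)=\chi\{A+\epsilon B_i\}\ge0 .\tag{4}$$
This is the fastest growth that the linear part can exhibit with weights in $(1-\epsilon)\lambda+\epsilon\Lambda$. For a Jordan block of size $r$, it can be of order $\epsilon^{1/r}$. The next lemma tells when it is at most linear as $\epsilon\to0^+$.

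**Lemma 1.** *Under Assumption 1, $\chi(\epsilon)=O(\epsilon)$ if and only if there are subspaces $\mathbb R^n=F_0=F_1\supseteq F_2\supseteq\dots\supseteq F_{q+1}=\{0\}$ such that, for $1\le k\le q$ and $i\in\mathbb K$,*
$$\Pi F_k,\ HF_k,\ \Pi B_iF_k\subseteq F_k,\qquad JF_k\subseteq F_{k+1},\qquad \bar\Pi B_iF_k\subseteq F_{k-1}.\tag{5}$$
*One may take $q=n(n^2+1)$.*

The proof is in Appendix A. Because of the last inclusion in (5), the $F_k$ need not be invariant under the subsystems.

The lemma gives a finite test. Start from $F_2=\dots=F_{q+1}=\{0\}$ and enlarge the subspaces as the inclusions require. This ends after at most $nq$ enlargements, and the growth condition holds exactly when $F_{q+1}$ is still zero. If zero is not a defective eigenvalue, then $J=0$ and the condition holds with $q=1$.

**Definition 1.** An *admissible Lyapunov function* is a smooth, positive definite, radially unbounded function $v$ such that
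$$\min_{i\in\mathbb K}\nabla v(\xi)'(A_i\xi+\ell_i)<0\qquad\text{for all }\xi\ne0,\tag{6}$$
and such that, near the origin, $v$ is a quadratic form and the left side of (6) is at most $-\beta v(\xi)$ for some $\beta>0$.

Given such a function, consider the switching function
$$\sigma\in\arg\min_{i\in\mathbb K}\nabla v(\xi)'(A_i\xi+\ell_i).\tag{7}$$
Along every Filippov solution, $\dot v$ equals the left side of (6) almost everywhere. Hence $x_e$ is globally asymptotically and locally exponentially stable. Our problem is to determine when an admissible Lyapunov function exists.

## 3. Stability conditions

We consider two alternative conditions:

**(a)** $0\in\operatorname{Int}\mathbb P(z)$ for every $z\in\mathcal Z$.

**(b)** $0\in\operatorname{Int}\mathbb P(0)$ and $\chi\{\Pi B_i|_{\mathcal Z}\}\le0$.

Suppose that Assumption 1 and (5) hold. Choose the inner product so that $\mathcal Y\perp\mathcal Z$ and $y'Hy\le-\nu|y|^2$ on $\mathcal Y$, with $\nu>0$. Write $\xi=y+z$ with $y\in\mathcal Y$ and $z\in\mathcal Z$.

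Let $\xi_k=y_k+z_k$ be the component of $\xi$ in the orthogonal complement of $F_{k+1}$ in $F_k$. We call it *level $k$*, and denote by $\mathcal Z_k$ the space in which $z_k$ lies. Subscripts such as $\le k$ denote sums of levels.

We design a continuous feedback for the averaged system
$$\dot\xi=A\xi+\sum_iu_i(B_i\xi+\ell_i),\qquad u_i\ge0,\quad\sum_iu_i\le\theta\le1,\tag{8}$$
whose right side is a convex combination of the vector fields in (2). By (5),
$$\tfrac d{dt}|y_{\le k}|\le-\nu|y_{\le k}|+C\theta(1+|\xi_{\le k+1}|),\tag{9}$$
$$\tfrac d{dt}|y_k|\le-\nu|y_k|+C|y_{<k}|+C\theta(1+|\xi_{\le k+1}|),\tag{10}$$
$$|\dot z_k|\le C|z_{<k}|+C\theta(1+|\xi_{\le k}|).\tag{11}$$

The design has two ingredients. The first is a margin provided by either (a) or (b). For a convex function $U_j$ on $\mathcal Z_j$, let $\mathcal N_j(w)$ be the normal cone at $w$ to the set $\{U_j\le U_j(w)\}$.

**Lemma 2.** *In this setting, suppose that (a) or (b) holds. There are convex functions $U_j:\mathcal Z_j\to\mathbb R$ with $U_j(0)=0$ and $U_j(w)\ge|w|$, and a $C^1$, 1-Lipschitz function $g$ with $0<g(R)\le1/(1+R)$, with the following property. If $p\in\mathcal Z$, $|p|=1$, $p_{>j}=0$, $w\in\mathcal Z_j$, $|w|\le R+1$ and $p_j\in\mathcal N_j(w)$, then*
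$$|J'p|\ge2g(R)\qquad\text{or}\qquad\min_ip'(B_iw+\ell_i)\le-2g(R).\tag{12}$$

The second ingredient is a family of ellipsoids $E_\alpha\subset\mathcal Z$. Let $E_0=\{0\}$ and, for $\alpha>0$, let $E_\alpha$ have the support function
$$h_\alpha(p)=\alpha^L\Big(\int_0^\infty e^{-s}\,|e^{-sJ'/\alpha}p|^2\,ds\Big)^{1/2}.\tag{13}$$
Let $\gamma_j(z)$ be the least $\alpha$ for which $z_{\le j}$ lies in the projection of $E_\alpha$ onto the first $j$ levels. Then $0=\gamma_0\le\gamma_1\le\dots\le\gamma_q$.

**Lemma 3.** *For a sufficiently large $L\ge n+q+3$, the following statements hold.*

*(i) For $|p|=1$ and $0<\alpha\le1$,*
$$h_\alpha(p)\le\alpha\,\partial_\alpha h_\alpha(p)\le2Lh_\alpha(p),\qquad h_\alpha(p)\le C\alpha^3,\tag{14}$$
$$p'J\nabla h_\alpha(p)\le\alpha^L\big(C\alpha-c|J'p|\big)-\tfrac\alpha4h_\alpha(p).\tag{15}$$
*Each $\gamma_j$ is continuous, and smooth where it is positive.*

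*(ii) There is a continuous unit vector $p=p(z,\alpha)\in\mathcal Z$, defined for $0<\alpha\le\gamma_q(z)$, such that $w=z-\nabla h_\alpha(p)$ satisfies*
$$p_{>j}=0,\qquad w_{<j}=0,\qquad p_j\in\mathcal N_j(w_j)\tag{16}$$
*whenever $\gamma_{j-1}\le\alpha\le\gamma_j$.*

*(iii) If $\alpha=\gamma_j>0$, then $\nabla\gamma_j=p/\partial_\alpha h_\alpha(p)$. In the region $\gamma_{j-1}<\alpha<\gamma_j$, the quantity $d=U_j(w_j)$ satisfies*
$$\dot d=\varsigma\,\big(p'\dot z-\partial_\alpha h_\alpha(p)\,\dot\alpha\big)\qquad\text{for some }\varsigma\ge1.\tag{17}$$

These lemmas are proved in Appendices B and C. The point $\nabla h_\alpha(p)$ is the point of $E_\alpha$ closest to $z$ when the levels are compared in lexicographic order. We can now state the main result.

**Theorem 1.** *Let Assumption 1 hold and let $\chi(\epsilon)=O(\epsilon)$. If (a) or (b) holds, then an admissible Lyapunov function exists. Consequently, the switching function (7) makes $x_e$ globally asymptotically and locally exponentially stable.*

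**Proof.** We use two small constants $\delta$ and $\kappa$, chosen in this order. The constants $C$ and $c$ depend on neither of them.

*Step 1: the feedback.* For $1\le j\le q$, put $g_j=g(|z_j|)$ and
$$\begin{gathered}T_j=\max\big\{(\kappa g_j)^{-2L},\ |y_k|^{1/(k-j)},\ |z_k|^{1/(k-j)}\ :\ k>j\big\},\qquad \omega_j=\mathrm{sat}\Big(2-\frac{|y_{\le j}|}{\delta g_j}\Big),\\ \bar a_j=(\kappa g_j/T_j)^{1/L},\qquad a_j=\omega_j\bar a_j,\qquad\rho_j=\min_{l\le j}a_l,\qquad\rho_{q+1}=0.\end{gathered}\tag{18}$$
Note that $\bar a_j\le(\kappa g_j)^2$. The number $\rho_j^L$ is the control amplitude allowed while level $j$ is being corrected. Define
$$\alpha=\max_j\min\{\rho_j,\gamma_j\},\qquad\theta=\alpha^L,\qquad u_i=\frac\theta N\,\mathrm{sat}\big(-p'(B_i\xi+\ell_i)\big),\tag{19}$$
with $p=p(z,\alpha)$, and with $u=0$ where $\alpha=0$. This feedback is continuous and bounded. All solutions of (8) are therefore $C^1$ and defined for all $t\ge0$.

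The sets $\Omega_j=\{\gamma_{j-1}\le\rho_j\}$ decrease with $j$, and $\Omega_1=\mathbb R^n$. In $\Omega_j$ we have $\gamma_{j-1}\le\alpha\le\rho_j$. Moreover, in $\Omega_j$, $\alpha=\rho_j$ if $\gamma_j\ge\rho_j$, and $\alpha=\gamma_j$ if $\rho_{j+1}\le\gamma_j\le\rho_j$. By (14) and (18), the following bounds hold in $\Omega_j$:
$$|z_{<j}|\le C\alpha^3,\qquad\theta T_j\le\kappa g_j,\qquad\alpha(1+|z_j|)\le\kappa g_j,\qquad|y_{\le j}|\le2\delta g_j\le1\ \text{ if }a_j>0.\tag{20}$$

*Step 2: the allowed amplitude decreases slowly.* Let $\xi\in\Omega_j$. From (11) and (20),
$$|\dot g_j|\le|\dot z_j|\le C\alpha^3\le C\kappa g_j\bar a_j .$$
By (9) and (20), the ratio $\eta=|y_{\le j}|/g_j$ then obeys $\dot\eta\le-\nu\eta+C\kappa(1+\eta)$. For small $\kappa$, this gives $\dot\eta\le-\nu\eta/2$ whenever $\eta\ge\delta/2$. Hence a solution that stays in $\Omega_j$ has $\omega_j=1$ after a finite time.

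Suppose also that $a_j>0$, and write $T=T_j\ge1/\kappa$. We have $|\xi_l|\le2T^{l-j}$ for $l>j$. Consider an entry that attains the maximum in (18).

- If $|y_k|=T^{k-j}$, then (10) gives $\frac d{dt}|y_k|\le(-\nu+C\kappa)T^{k-j}<0$.
- If $|z_k|=T^{k-j}$, then (11) gives $|\dot z_k|\le CT^{k-j-1}/g_j$.

Thus every maximizing entry other than the first has derivative at most $C/g_j$. In particular, $T_j=O(t)$ along a solution that stays in $\Omega_j$ with $a_j>0$ and $z_j$ bounded.

Since $1/(g_jT_j)=\bar a_j^L/(\kappa g_j^2)\le\kappa\bar a_j$, these estimates and the bound on $\dot g_j$ give $\dot{\bar a}_j\ge-C\kappa\bar a_j^2$. If $\omega_j=1$, then $\dot\omega_j=0$. If $0<\omega_j<1$, then $\dot\omega_j\ge\nu/2$, and so $\dot a_j>0$. In both cases $\dot a_j\ge-C\kappa a_j^2$. The same holds for every index $l\le j$, so
$$\dot\rho_j\ge-C\kappa\rho_j^2\qquad\text{in }\Omega_j\cap\{\rho_j>0\}.\tag{21}$$

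*Step 3: the descent inequality.* Let $\xi\in\Omega_j$ and $0<\alpha\le\gamma_j$, so that (16) holds. Put $\hat z=\nabla h_\alpha(p)$, for which $|\hat z|\le C\alpha^3\le1$. By (5), (16) and (20), we have $p'Jz=p'J\hat z$ and
$$|p'B_i\xi-p'B_iw_j|\le C\big(|\hat z|+|y_{\le j}|\big)\le g_j,$$
provided that $\delta$ and $\kappa$ are small.

Apply (12) with $R=|z_j|$. Either $|J'p|\ge2g_j$, or $p'(B_i\xi+\ell_i)\le-g_j$ for some $i$. Every term $u_i\,p'(B_i\xi+\ell_i)$ is nonpositive, and in the second case one of them is at most $-\theta g_j^2/N$. Using (15) and $\alpha\le\kappa^2g_j^2$, we obtain in both cases
$$p'\dot z\le-\tfrac\alpha4h_\alpha(p)-c\,\theta g_j^2 .\tag{22}$$
By (14) and Lemma 3(iii), it follows that
$$\dot\gamma_j\le-\gamma_j^2/(8L)\qquad\text{whenever }\xi\in\Omega_j\text{ and }\alpha=\gamma_j>0.\tag{23}$$
We take $\kappa$ so small that the coefficient $C\kappa$ in (21) is less than $1/(8L)$.

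*Step 4: every solution converges.* Fix a solution. We show by induction on $j\le q$ that $\gamma_{j-1}<\rho_j$ for all large $t$. For $j=1$, this holds because eventually $\omega_1=1$. Assume it for $j$, and consider only times after which also $\omega_1=\dots=\omega_j=1$.

First suppose that $\gamma_j>\rho_j$ forever. Then $\alpha=\rho_j$, and (14), (17), (21) and (22) give
$$\dot d\le-c\,\theta g_j^2 .$$
So $|z_j|\le d+1$ is bounded, and $z_{<j}$ is bounded by (20). Hence $g_1,\dots,g_j$ are bounded away from zero and, by Step 2, $T_1,\dots,T_j$ are $O(t)$. Therefore $\theta=\min_{l\le j}\kappa g_l/T_l$ is at least a constant multiple of $1/t$. Its integral diverges, which contradicts $d\ge0$.

Thus $\gamma_j\le\rho_j$ at some time. This inequality persists, because $\dot\gamma_j<\dot\rho_j$ whenever equality holds, by (21) and (23).

Next suppose that $\gamma_j\ge\rho_{j+1}$ from then on. Then $\alpha=\gamma_j=O(1/t)$ by (23), so $z_{\le j}=O(t^{-3})$. Step 2 gives $T_j=O(t)$, hence $\xi=O(t^q)$ and $\theta(1+|\xi|)=O(t^{-3})$. By (9), $y\to0$. For $j=q$ the supposition is automatic, and we conclude that $\xi\to0$.

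For $j<q$, inequality (11) shows that $z_{j+1}$ is bounded. Then $g_{j+1}$ is bounded away from zero, $\omega_{j+1}=1$ eventually, and $T_l=O(t^q)$ for $l\le j+1$. So $\rho_{j+1}$ is at least a constant multiple of $t^{-q/L}$. This contradicts $\rho_{j+1}\le\gamma_j=O(1/t)$.

Hence $\gamma_j<\rho_{j+1}$ at some time. While this holds, (21) keeps $\rho_{j+1}$ away from zero on bounded time intervals. At a first time of equality we would have $\alpha=\gamma_j>0$. By (21), (23) and the continuity of $\dot\gamma_j$, the negative quantity $\gamma_j-\rho_{j+1}$ would be decreasing just before that time, which is impossible. The induction is complete.

*Step 5: local exponential rate.* Since $\rho_q(0)>0$, we can choose $\eta_*>0$ and then $\alpha_*>0$ so small that the neighborhood $\mathcal O=\{\gamma_q\le\alpha_*,\ |y|\le\eta_*\}$ has the following properties:

- $\gamma_q<\rho_q$ and $|B_i\xi|\le g(0)$ in $\mathcal O$;
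- for any control with $\sum_iu_i\le\alpha_*^L$, we have $\frac d{dt}|y|\le-\nu\eta_*/4$ at points of $\mathcal O$ with $|y|\ge\eta_*/2$.

Let $|\cdot|_*$ be the norm with unit ball $E_{\alpha_*}$. Define $\tilde u$ by the last formula in (19), taking $\theta=\alpha_*^L|z|_*$ and taking for $p$ the unit normal to $E_{\alpha_*}$ at $z/|z|_*$. Set $\tilde u=0$ where $z=0$. As in Step 3, (15) and (12) with $j=q$, $w=0$ give $\frac d{dt}|z|_*\le-\frac{\alpha_*}4|z|_*$ under $\tilde u$.

Inside $\mathcal O$, replace $u$ by $\phi\tilde u+(1-\phi)u$, where $\phi=\mathrm{sat}(2-2|y|/\eta_*)$. This changes nothing on the boundary of $\mathcal O$. The feedback therefore remains continuous, and $\mathcal O$ is forward invariant.

By Step 4, every solution enters $\mathcal O$. It then enters the forward invariant subset where $|y|\le\eta_*/2$. There the control is $\tilde u$, and $\frac d{dt}|y|\le-\nu|y|+C|z|_*$. For small $c_0>0$, the quadratic form $v_0=|z|_*^2+c_0|y|^2$ thus satisfies $\dot v_0\le-\beta v_0$ in that subset, for some $\beta>0$. The origin is globally asymptotically stable.

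*Step 6: the Lyapunov function.* Kurzweil's converse theorem (see [18]) states that a continuous vector field with a globally asymptotically stable origin has a smooth, positive definite, radially unbounded function $v_1$ with $\dot v_1<0$ off the origin.

Choose $s_0,s_1>0$ such that $\dot v_0\le-\beta v_0$ on $\{v_0\le2s_0\}$ and $\{v_1\le s_1\}\subseteq\{v_0\le s_0\}$. Take smooth nondecreasing functions $\psi_0,\psi_1$ as follows. The function $\psi_0$ is the identity on $[0,s_0]$ and constant beyond $2s_0$. The function $\psi_1$ vanishes on $[0,s_1]$, has positive derivative beyond $s_1$, and is unbounded.

Then $v=\psi_0(v_0)+\psi_1(v_1)$ equals $v_0$ near the origin and has negative derivative along the closed loop off the origin. The closed-loop vector field is a convex combination of the subsystems, so $v$ is admissible. ∎

The conditions of [1, Theorem 1 and Corollary 1] imply Assumption 1, $J=0$ and (a). The stabilizability established there is therefore a special case of Theorem 1. In that case, [1] has the advantage of giving $v$ explicitly through linear matrix inequalities.

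**Remark 1.** Neither of (a) and (b) implies the other. Take uniform weights. The scalar subsystems $\pm1,\pm\xi$ satisfy only (a). The planar subsystems $\pm(1-\xi_2,\xi_1)'$ and $\pm(0,1)'$ satisfy only (b).

When the growth is sublinear, the local and global problems coincide.

**Corollary 1.** *Let Assumption 1 hold and let $\chi(\epsilon)=o(\epsilon)$. Consider the statements:*

*(i) $0\in\operatorname{Int}\mathbb P(0)$;*

*(ii) an admissible Lyapunov function exists;*

*(iii) for some positive definite quadratic form $v$ and some $\beta>0$, the left side of (6) is at most $-\beta v$ near the origin.*

*Then (i) ⇒ (ii) ⇒ (iii). If $\lambda$ is the only element of $\Lambda$ with $\ell_\lambda=0$, the three statements are equivalent.*

**Proof.** Fix indices $i_l$ and times $t_l>0$. By (A.3) in Appendix A, the product of the matrices $e^{(t_l/\epsilon)(H+\epsilon B_{i_l})}$ has spectral radius at most $e^{o(1)}$ as $\epsilon\to0$. By Tikhonov's theorem, each factor converges to $e^{t_l\Pi B_{i_l}\Pi}\Pi$. So every transition matrix of $\{\Pi B_i|_{\mathcal Z}\}$ has spectral radius at most one.

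By the Berger–Wang theorem [17], a bounded set of matrices whose products all have spectral radius at most one has joint spectral radius at most one. Applied to the transition matrices of duration one, it gives $\chi\{\Pi B_i|_{\mathcal Z}\}\le0$. Thus (i) implies (b), and Theorem 1 gives (ii). Clearly (ii) implies (iii).

For the converse we use a Brockett-type argument, as in [19]. Assume (iii) and the uniqueness of $\lambda$, and suppose that (i) fails. Then some unit vector $p$ satisfies $p'A=0$ and $p'\ell_i\ge0$ for all $i$.

Let $G(\xi)$ be the convex hull of the vectors $A_i\xi+\ell_i$ that attain the minimum in (6). This map is upper semicontinuous. For a large fixed $C$ and small $s>0$, the set $G(\xi)+sp$ points strictly inwards on the boundary of $\{v\le Cs^2\}$. By Kakutani's theorem, it contains zero at some point of this ellipsoid. That is,
$$A_\mu\xi+\ell_\mu=-sp\qquad\text{with }\mu\in\Lambda,\quad|\xi|=O(s).$$
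Hence $\ell_\mu=O(s)$. Since $\lambda$ is unique, Hoffman's error bound for linear inequalities gives $\mu-\lambda=O(s)$. Therefore
$$-s=p'(A_\mu-A)\xi+p'\ell_\mu\ge-O(s^2),$$
which is false for small $s$. ∎

**Example 1.** In Corollary 1, $o(\epsilon)$ cannot be replaced by $O(\epsilon)$. The two subsystems $\dot\xi=\pm(\xi+1)$ have $\chi(\epsilon)=\epsilon$ and satisfy (i), but no switching moves the point $\xi=-1$.

## 4. Convergence rate analysis

We now show that the exponent in Theorem 1 is optimal, and that global convergence can be extremely slow at the threshold.

For $r\ge2$ and $k\ge1$, connect $r$ integrators and $k$ stable filters in a ring:
$$\begin{aligned}\dot z_1&=|s_\sigma|\,y_k+s_\sigma,&\dot z_l&=z_{l-1}&&(2\le l\le r),\\ \dot y_1&=-y_1+|s_\sigma|(z_r+1),\qquad&\dot y_l&=-y_l+|s_\sigma|\,y_{l-1}\quad&&(2\le l\le k).\end{aligned}\tag{24}$$
In this section, subscripts denote scalar coordinates, and $(s_1,s_2,s_3)=(0,1,-1)$. The origin is an equilibrium with the unique weights $\lambda=(1,0,0)'$.

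**Theorem 2.** *System (24) satisfies Assumption 1, (a) and (b). Its dynamic matrices have no nontrivial common invariant subspace, and $\chi(\epsilon)\sim\epsilon^{(k+1)/r}$. Moreover:*

*(i) If $k\ge r-1$, an admissible Lyapunov function exists.*

*(ii) If $k<r-1$, there is an initial state from which no solution converges to the origin, whatever the switching, sliding motions included.*

*(iii) If $k=r-1$, then for all large $R$ there is an initial state of norm $O(R)$ from which every solution needs time at least $e^{cR}$ to enter the open unit ball.*

Taking $k=r-2$ with $r$ large shows that $O(\epsilon)$ in Theorem 1 cannot be replaced by $O(\epsilon^\zeta)$ for any $\zeta<1$.

**Proof.** Assumption 1 is clear. Let $B=A_2-A_1=A_3-A_1$. The matrix $M$ selects the coordinate $z_1$, and $\Pi B\Pi=0$. Hence $\mathbb P(z)=[-1,1]$ on $\mathcal Z$, and both (a) and (b) hold.

The algebra generated by the dynamic matrices and the identity contains the cyclic permutation matrix $J+B$ and the matrix unit $B\Pi$. It therefore contains all matrices, so there is no nontrivial common invariant subspace.

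The matrices $A\le A+\epsilon B$ are Metzler, so $\chi(\epsilon)$ is the Perron eigenvalue of $A+\epsilon B$. This is the positive root of $\chi^r(1+\chi)^k=\epsilon^{k+1}$. The asymptotic formula follows, and Theorem 1 gives (i).

Along any solution of the convexified system, $|s_\sigma|$ is replaced by a measurable $u(t)\in[0,1]$, and $s_\sigma$ by a function not smaller than $-u(t)$. Start from
$$y=0,\qquad z_1=R\ge2,\qquad z_l=\frac{t_*^{\,l-1}}{(l-1)!}\quad(l\ge2),$$
with $t_*\ge1$. As long as $z_1\ge1$, we have $y\ge0$ and $z_r(t)\ge(t+t_*)^{r-1}/(r-1)!$.

Consider such times $t$ in an interval $[j,j+1]$, with $j$ a nonnegative integer. Put $U(t)=\int_j^tu$ and $Z=(j+t_*)^{r-1}/(r-1)!$. Induction on $l$ gives $e^{t-j}y_l(t)\ge ZU(t)^l/l!$. Hence
$$z_1(t)-z_1(j)\ \ge\ \frac{ZU^{k+1}}{e\,(k+1)!}-U\ \ge\ -\Big(\frac{e\,(k+1)!}{Z}\Big)^{1/k}=-C\,(j+t_*)^{-(r-1)/k}.\tag{25}$$

If $k<r-1$, these losses are summable, and their sum is less than $1$ for large $t_*$. Then $z_1>1$ forever, which proves (ii).

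If $k=r-1$, take $t_*=1$. Summing (25) gives $z_1(t)\ge R-C(1+\log(1+t))$ until $z_1$ reaches $1$. This proves (iii). ∎

## 5. Practical example

Consider a dc motor with a known constant load torque $\tau$. It is connected between the output of a three-level flying capacitor leg and the midpoint of a supply of voltage $E$. With switch states $s_1,s_2\in\{0,1\}$ and an integrator on the position error, the model is
$$\begin{aligned}L_m\tfrac{d}{dt}i_m&=-R_mi_m-K\omega+(s_1-s_2)v_C+(s_2-\tfrac12)E,&C_f\dot v_C&=(s_2-s_1)i_m,\\ J_m\dot\omega&=Ki_m-c_m\omega-\tau,\qquad\dot\vartheta=\omega,&\dot\eta&=\vartheta-\vartheta_e .\end{aligned}$$
All circuit and motor parameters are positive. The goal is
$$(i_m,v_C,\omega,\vartheta,\eta)=(i_e,E/2,0,\vartheta_e,0),\qquad i_e=\tau/K.$$
Suppose that $\tau\ne0$ and that $D=\frac12+R_mi_e/E$ lies in $(0,1)$. Take weights $\lambda$ under which both switches have mean value $D$.

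The matrix $A$ has a Hurwitz block in $(i_m,\omega)$, a zero eigenvalue for $v_C$, and a Jordan block in $(\vartheta,\eta)$. So Assumption 1 holds and zero is defective. The $v_C$ axis lies in the nullspace of $A$, but not in that of the subsystems with $s_1\ne s_2$. Both restrictions of [1] are thus violated.

Along the linear part of every subsystem, the energy $L_mi_m^2+C_fv_C^2+J_m\omega^2$ is nonincreasing. Hence $\vartheta$ and $\eta$ grow at most polynomially, and $\chi(\epsilon)=0$.

After scaling the two rows of $M$, the polytope $\mathbb P(0)$ has the vertices
$$(0,-D),\qquad(0,1-D),\qquad(\pm i_e,\tfrac12-D).$$
The origin is interior to it. By Corollary 1, a state-dependent switching function balances the capacitor and regulates the position from every initial state, with a local exponential rate.

## 6. Conclusion

For singular equilibria whose remaining eigenvalues are stable, convex hull tests guarantee global stabilization under any Jordan structure and without shared subspaces, provided that the growth excited by the switching is at most linear in its amplitude. One test at the equilibrium is enough for sublinear growth, and a test on the generalized nullspace is enough for linear growth. No smaller exponent is sufficient. Nonzero imaginary eigenvalues, disturbances and the numerical computation of the global Lyapunov function are not treated here.

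## References

[1] L. N. Egidio, G. S. Deaecto, R. M. Jungers, "Stabilization of rank-deficient continuous-time switched affine systems," arXiv:2204.06912, 2022.

[2] P. Bolzern, W. Spinelli, "Quadratic stabilization of a switched affine system about a nonequilibrium point," *Proc. American Control Conf.*, 2004.

[3] G. S. Deaecto, J. C. Geromel, F. S. Garcia, J. A. Pomilio, "Switched affine systems control design with application to DC–DC converters," *IET Control Theory Appl.* 4, 2010.

[4] L. Hetel, E. Bernuau, "Local stabilization of switched affine systems," *IEEE Trans. Automat. Control* 60, 2015.

[5] C. C. Scharlau, M. C. de Oliveira, A. Trofino, T. J. M. Dezuo, "Switching rule design for affine switched systems using a max-type composition rule," *Systems Control Lett.* 68, 2014.

[6] G. Beneux, D. Astolfi, P. Riedinger, J. Daafouz, L. Grimaud, "Integral action for uncertain switched affine systems with application to DC/DC converters," *Proc. European Control Conf.*, 2018.

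[7] V. Jurdjevic, J. P. Quinn, "Controllability and stability," *J. Differential Equations* 28, 1978.

[8] H. J. Sussmann, E. D. Sontag, Y. Yang, "A general result on the stabilization of linear systems using bounded controls," *IEEE Trans. Automat. Control* 39, 1994.

[9] A. R. Teel, "Global stabilization and restricted tracking for multiple integrators with bounded controls," *Systems Control Lett.* 18, 1992.

[10] F. Mazenc, L. Praly, "Adding integrations, saturated controls, and stabilization for feedforward systems," *IEEE Trans. Automat. Control* 41, 1996.

[11] P. Krishnamurthy, F. Khorrami, "Feedforward systems with ISS appended dynamics: adaptive output-feedback stabilization and disturbance attenuation," *IEEE Trans. Automat. Control* 53, 2008.

[12] N. Marchand, A. Hably, "Global stabilization of multiple integrators with bounded controls," *Automatica* 41, 2005.

[13] B. Zhou, G. Duan, Z. Lin, "A parametric Lyapunov equation approach to the design of low gain feedback," *IEEE Trans. Automat. Control* 53, 2008.

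[14] J. Epperlein, F. Wirth, "The joint spectral radius is pointwise Hölder continuous," arXiv:2311.18633.

[15] E. Breuillard, "On the joint spectral radius," arXiv:2103.09089.

[16] F. Wirth, "The generalized spectral radius and extremal norms," *Linear Algebra Appl.* 342, 2002.

[17] M. A. Berger, Y. Wang, "Bounded semigroups of matrices," *Linear Algebra Appl.* 166, 1992.

[18] F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, "Asymptotic stability and smooth Lyapunov functions," *J. Differential Equations* 149, 1998.

[19] E. P. Ryan, "On Brockett's condition for smooth stabilizability and its necessity in a context of nonsmooth feedback," *SIAM J. Control Optim.* 32, 1994.

## Appendix A. Proof of Lemma 1

*Sufficiency.* Assume (5). For the linear family $\{A+\epsilon B_i\}$, estimates (10) and (11) hold with $\theta=\epsilon$ and without the term $1$. Fix a small $\delta>0$ and, for $\epsilon\le\delta^2$, let
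$$V=\max_k\,(\epsilon/\delta)^k\max\{|y_k|,|z_k|\}.$$
A maximizing entry that comes from $y_k$ has derivative at most $(-\nu+C\delta)V\le0$. One that comes from $z_k$ has derivative at most $C(\epsilon/\delta)V$. Hence $\chi(\epsilon)=O(\epsilon)$.

*Necessity.* We use the following fact, valid for every operator norm in dimension at most $n$ and every $a>0$:
$$\|e^{tX}\|\le e^{at}\ \ \forall t\ge0\quad\Longrightarrow\quad\|X\|\le(2+6^n)\big(a+\mathrm{sr}(X)\big).\tag{A.1}$$
To see this, put $s=a+\mathrm{sr}(X)$. The matrix $Q=s(2sI-X)^{-1}=s\int_0^\infty e^{-2st}e^{tX}dt$ has norm at most one, and its eigenvalues have modulus in $[1/3,1]$. The Cayley–Hamilton theorem gives $\|Q^{-1}\|\le6^n$. Since $X=2sI-sQ^{-1}$, (A.1) follows.

*An adapted norm.* Assume $\chi(\epsilon)=O(\epsilon)$. For small $\epsilon$, put $a=\chi(\epsilon)+\epsilon^2$ and $\tau=\log(1/\epsilon)$. Define
$$\|x\|_\epsilon=\sup e^{-at}|\Phi x|,$$
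where the supremum is over all $t\ge0$ and all transition matrices $\Phi$ of $\{A+\epsilon B_i\}$ of duration $t$. The constants below do not depend on $\epsilon$.

By the Lie–Trotter formula, $\|e^{tX}\|_\epsilon\le e^{at}$ for every $X$ in the convex hull of this family. Since $B_\lambda=0$, the hull contains $A+uB_i$ for $0\le u\le\epsilon$. So (A.1) gives $\|A\|_\epsilon\le C$ and $\|B_i\|_\epsilon\le C/\epsilon$.

The algebra $\mathfrak A$ generated by $I$, $A$ and the $B_i$ is spanned by products of at most $n^2$ generators. Therefore
$$\|X\|_\epsilon\le C|X|\ \text{ if }X\text{ is a polynomial in }A,\qquad\|X\|_\epsilon\le C\epsilon^{-n^2}|X|\ \text{ if }X\in\mathfrak A.\tag{A.2}$$
The matrices $\Pi$, $H$ and $e^{tH}$ are polynomials in $A$. Applying (A.1) to the nilpotent map $A|_{\mathcal Z}$ gives the first of the following bounds, and the second follows because $H=A-J$:
$$\|J\|_\epsilon\le Ca,\qquad\|e^{t(H+uB_i)}\|_\epsilon\le e^{Cat}\quad(0\le u\le\epsilon).\tag{A.3}$$
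Now write $\Pi=e^{tH}-e^{tH}\bar\Pi$ and take $t$ to be a large fixed multiple of $\tau$. By (A.2) and (A.3), $\|\Pi\|_\epsilon\le1+C\epsilon\tau$.

*Excursions through the stable subspace.* Put $R_i(u)=(I-H-uB_i)^{-1}$ and $R=(I-H)^{-1}$. By (A.3), these have norm at most $1+C\epsilon$ for $0\le u\le\epsilon$. Fix $k\ge0$, indices $i_0,\dots,i_k$ and integers $e_1,\dots,e_k\ge0$. For $u\in[0,\epsilon]^{k+1}$, let
$$S(u)=\Pi R_{i_0}(u_0)R^{e_1}R_{i_1}(u_1)\cdots R^{e_k}R_{i_k}(u_k)\Pi-\Pi\ \in\mathfrak A .$$
On $\mathcal Z$ we have $\|I+S(u)\|_\epsilon\le1+C\epsilon\tau$, and hence $\|e^{tS(u)}\|_\epsilon\le e^{C\epsilon\tau t}$. Also $S(0)=0$, so $\mathrm{sr}(S(u))\le C\epsilon$. Thus (A.1) gives $\|S(u)\|_\epsilon\le C\epsilon\tau$.

By (A.2), the Taylor polynomial of $S$ of degree $n^2+k+1$ obeys the same bound on $[0,\epsilon]^{k+1}$. By interpolation, its coefficient of $u_0\cdots u_k$ has norm at most $C\epsilon^{-k}\tau$. That coefficient is
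$$\Pi B_{i_0}R^{e_1+2}B_{i_1}\cdots R^{e_k+2}B_{i_k}\Pi .$$
The powers $R^e$ with $e\ge2$ span all polynomials in $H$, and $\bar\Pi$ is such a polynomial. So, for any fixed polynomials $G_1,\dots,G_k$ in $H$,
$$\|\Pi B_{i_0}G_1B_{i_1}\cdots G_kB_{i_k}\Pi\|_\epsilon\le C\epsilon^{-k}\tau.\tag{A.4}$$

*Traces.* Consider words in the letters $\Pi$, $H$, $\Pi B_i$, $J$ and $\bar\Pi B_i$, which generate $\mathfrak A$. The *degree* of a word is its number of letters $J$ minus its number of letters $\bar\Pi B_i$. We claim that every word $W$ of positive degree has trace zero.

Rotate $W$ so that it starts with $J$. Then $\operatorname{tr}W=\operatorname{tr}(W\Pi)$. Cut the word before each letter $\Pi$, $J$ or $\Pi B_i$, and append $\Pi$ to each piece. The product of the pieces is $W\Pi$.

Each nonzero piece is $\Pi$, or $J$, or a matrix of the form in (A.4) with $k$ equal to its number of letters $\bar\Pi B_i$. Since the degree is positive, (A.3) and (A.4) give
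$$|\operatorname{tr}W|\le n\|W\Pi\|_\epsilon\le C\epsilon\,\tau^{C}.$$
The left side does not depend on $\epsilon$, so it is zero.

*The subspaces.* The algebra $\mathfrak A$ is spanned by words of length at most $n^2$. Hence every word of degree greater than $n^2$ belongs to the ideal
$$\{X\in\mathfrak A:\operatorname{tr}(XY)=0\text{ for all }Y\in\mathfrak A\}.$$
This ideal consists of nilpotent matrices, so any product of $n$ of its elements vanishes. A word of degree at least $q=n(n^2+1)$ can be cut into $n$ words of degree greater than $n^2$, and is therefore zero.

Let $F_k$ be the sum of the ranges of all words of degree at least $k-1$, the empty word being $I$. Then $F_0=F_1=\mathbb R^n$, $F_{q+1}=\{0\}$, and (5) holds. ∎

## Appendix B. Proof of Lemma 2

We first choose the $U_j$ so that, for all $p$ and $w$ as in the lemma,
$$J'p=0\quad\Longrightarrow\quad\min_ip'(B_iw+\ell_i)<0.\tag{B.1}$$
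A vector $p\in\mathcal Z$ with $J'p=0$ is a left null vector of $A$. Under (a), therefore, (B.1) holds with $U_j(w)=|w|$.

Under (b), there is $\delta_0>0$ such that $\min_ip'\ell_i\le-2\delta_0$ for every unit left null vector $p$. By (5), $p'B_iw=p_j'X_iw$, where $X_iw=(\Pi B_iw)_j$. The $X_i$ are diagonal blocks of the block triangular family $\{\Pi B_i|_{\mathcal Z}\}$, so $\chi\{X_i\}\le0$. It suffices to construct $U_j$ such that
$$\pi'X_iw\le\delta_0|\pi|\qquad\text{for all }i\in\mathbb K,\ w\in\mathcal Z_j,\ \pi\in\mathcal N_j(w).\tag{B.2}$$

Put the $X_i$ in common lower block triangular form, with $r$ irreducible diagonal blocks, and denote block components by superscripts. By Barabanov's theorem (see [16]), an irreducible family with nonpositive exponent has a norm in which all its transition matrices are nonexpansive. Fix such a norm $\|\cdot\|$ on each block, with dual norm $\|\cdot\|_\circ$. For $s>0$ and a small $\eta>0$, let
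$$c_k(s)^2=\eta^2\min\{s,\ s^{2^{k-r}}\},\qquad W_s=\Big\{w:\sum_{k=1}^r\frac{\|w^k\|^2}{c_k(s)^2}\le1\Big\}.$$
Then $c_k^2\le\eta c_l$ for $k<l$. The support function of $W_s$ is $\psi(\pi)=\big(\sum_kc_k^2\|\pi^k\|_\circ^2\big)^{1/2}$.

If $\pi\ne0$ is normal to $W_s$ at $w$, then $\pi'e^{tX_i}w\le\psi(e^{tX_i'}\pi)$, with equality at $t=0$. Differentiate at $t=0$. The diagonal blocks contribute nothing positive, so
$$\pi'X_iw\le\frac C{\psi(\pi)}\sum_{k<l}c_k^2\|\pi^k\|_\circ\|\pi^l\|_\circ\le C\sum_{k<l}\frac{c_k^2}{c_l}\|\pi^k\|_\circ\le C\eta|\pi|.$$

Each $c_k^2$ is concave in $s$, so $\{(w,s):w\in W_s\}$ is convex. Hence $U(w)=\inf\{s:w\in W_s\}$ is a finite convex function.

Let $n_1$ be the norm with unit ball $W_1$. Then $U=n_1^2$ on $W_1$ and $U\ge n_1^2$ elsewhere. The convex function $\max\{U,n_1\}$ thus has $\{0\}$ and the sets $W_s$ as its nonempty sublevel sets. A large multiple of it dominates $|w|$ and, for small $\eta$, satisfies (B.2). We take this multiple as $U_j$.

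The graph of $\mathcal N_j$ is closed. Indeed, $\mathcal N_j(0)=\mathcal Z_j$, and for $w\ne0$ the set $\{U_j<U_j(w)\}$ is dense in $\{U_j\le U_j(w)\}$. By compactness and (B.1), condition (12) therefore holds for some positive nonincreasing function bounded by $1/(1+R)$. Averaging that function twice over $[R,R+1]$ yields a smaller positive function that is $C^1$ and 1-Lipschitz. This is $g$. ∎

## Appendix C. Proof of Lemma 3

*Part (i).* The function $f(s)=e^{-sJ'/\alpha}p$ is a polynomial of degree less than $n$, and all norms on such polynomials are equivalent. Hence $h_\alpha(p)$ lies between two constant multiples of
$$\alpha^L\sum_{k<n}\alpha^{-k}|(J')^kp| .$$
This gives the second bound in (14).

We have $\alpha\,\partial_\alpha f=-s\,df/ds$, and $s\,d/ds$ is a bounded operator on these polynomials. So $|\alpha\,\partial_\alpha h_\alpha-Lh_\alpha|\le Ch_\alpha$, with $C$ independent of $L$. For large $L$, this gives the first bound in (14), for all $\alpha>0$.

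Integration by parts in (13) yields
$$2h_\alpha(p)\,p'J\nabla h_\alpha(p)=\tfrac d{dt}\big|_{t=0}\,h_\alpha(e^{tJ'}p)^2=\alpha\big(\alpha^{2L}|p|^2-h_\alpha(p)^2\big).$$
For $|p|=1$ we have $h_\alpha(p)\ge c\,\alpha^L(1+|J'p|/\alpha)$, and (15) follows.

The projections of $E_\alpha$ onto the first $j$ levels are ellipsoids whose support functions have positive $\alpha$-derivative. They grow from $\{0\}$ to the whole space. By the implicit function theorem, $\gamma_j$ has the stated regularity. Where it is positive, $\nabla\gamma_j=p/\partial_\alpha h_\alpha(p)$, where $\alpha=\gamma_j$ and $p$ is the outer unit normal to the projected ellipsoid at $z_{\le j}$.

*Existence of $p$, and part (iii).* If $\alpha=\gamma_j$, the normal just described gives $w_{\le j}=0$, so (16) holds. If $\alpha=\gamma_{j-1}$, the corresponding normal has $p_{\ge j}=0$ and gives $w_{<j}=0$, so (16) holds again.

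If $\gamma_{j-1}<\alpha<\gamma_j$, let
$$d=\min\{U_j(z_j-\hat z_j):\hat z\in E_\alpha,\ \hat z_{<j}=z_{<j}\}>0.$$
This function is convex in $z$ and locally bounded in $(z,\alpha)$. Fenchel duality gives
$$d=\max_{\pi\in\mathcal Z,\ \pi_{>j}=0}\big\{\pi'z-h_\alpha(\pi)-U_j^*(\pi_j)\big\},$$
where $U_j^*$ is the convex conjugate. The maximizers exist and are locally bounded.

Let $\hat z$ be a minimizer and $w=z-\hat z$. Every maximizer $\pi$ is an outer normal to $E_\alpha$ at $\hat z$ and satisfies $\pi_j\in\partial U_j(w_j)$. Hence $|\pi|\ge U_j(w_j)/|w_j|\ge1$. All maximizers are thus multiples $\varsigma p$, with $\varsigma\ge1$, of one unit vector $p$, and this vector satisfies (16). Danskin's formula for the directional derivative of a maximum gives (17).

*Uniqueness and continuity.* Suppose that a unit vector $p$ satisfies (16) for some $j$. We may lower $j$ to the last index with $p_j\ne0$, since $\mathcal N_j(0)=\mathcal Z_j$.

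Let $\hat z=\nabla h_\alpha(p)$, take any other point $\tilde z\in E_\alpha$, and put $\tilde w=z-\tilde z$. Strict convexity gives $p'(\tilde w-w)>0$. So either $\tilde w_{<j}\ne0$, or $p_j'(\tilde w_j-w_j)>0$. The latter implies $U_j(\tilde w_j)>U_j(w_j)$.

Thus $\hat z$ is the unique point of $E_\alpha$ that minimizes $(U_1(w_1),\dots,U_q(w_q))$ in lexicographic order. This determines $p$ independently of $j$.

Finally, the set of triples $(z,\alpha,p)$ satisfying (16) for some $j$ is relatively closed in $\{\alpha>0\}$, and $p$ ranges over a compact sphere. Hence $p(z,\alpha)$ is continuous. ∎
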